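# On default priors for robust Bayesian estimation without tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study default priors for the quasi-posterior based on the $\gamma$-divergence. Nakagawa and Hashimoto obtained priors under which the posterior mean approximately matches the minimum divergence estimator, provided that the contamination lies in the tails of the model. We remove the tail condition and raise the order of matching. Under a prior built from the observed curvature of the loss, the two estimators differ by $O(n^{-2})$ almost surely. This holds for every contamination ratio and distribution for which the target is well separated and nondegenerate. In the $d$-variate normal model the prior has compact support for every data set, which makes the posterior proper. Under mild integrability conditions it needs no truncation when $\gamma<1/d$, and this bound cannot be raised. Priors that do not depend on the data are less accurate in this model. Their error is never $o_p(n^{-3/2})$, and the best worst-case coefficient of $n^{-1}$ has exact order $\rho\log^3(1/\rho)$, where $\rho$ measures the overlap between the contamination and the model.

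## 1 Introduction

A standard way to protect an estimator from outliers is to minimize a robust divergence. Two important choices are the density power divergence (Basu et al., 1998) and the $\gamma$-divergence (Jones et al., 2001). Fujisawa and Eguchi (2008) showed that the latter gives a small bias even when outliers are numerous, as long as they lie in the tails of the model.

These losses define quasi-posteriors through general Bayesian updating (Bissiri et al., 2016; Ghosh and Basu, 2016; Nakagawa and Hashimoto, 2020). Their first-order theory and robustness have recently been developed by Marusic et al. (2025) and Fujisawa et al. (2026). The latter paper bounds the effect of heavy contamination on the limiting covariance of a Hölder posterior by a tail overlap. Onizuka and Hashimoto (2023) studied propriety and posterior robustness for a related posterior under proper priors.

Less is known about default priors. Giummolè et al. (2019) derived reference priors for scoring rules. Nakagawa and Hashimoto (2021) extended the moment matching priors of Ghosh and Liu (2011) to quasi-posteriors. Both priors involve the unknown data generating distribution. The main theorem of Nakagawa and Hashimoto (2021) says that, for the $\gamma$-divergence, this dependence is small under a tail condition. Posterior propriety and multivariate models were left open. Later work on moment matching includes Tanaka (2023), Okudo and Yano (2023), Miyata and Yanagimoto (2024) and Yano (2026). For a correctly specified likelihood the usual matching error is $O_p(n^{-3/2})$. It improves to $O_p(n^{-2})$ in special cases, such as canonical exponential families (Yanagimoto and Ohnishi, 2020).

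In this paper we obtain the order $n^{-2}$ with no tail condition. We evaluate the formula of Giummolè et al. at the empirical distribution, and set it to zero wherever the Hessian of the loss is not positive definite. The prior therefore depends on the data, and we show that priors which do not are less accurate. Data-dependent priors were used by Wasserman (2000) to obtain propriety and higher-order accuracy in mixtures, and Fraser et al. (2010) built default priors from observed quantities. Our local expansion is that of Lindley (1980) and Kass et al. (1990). The main new argument is global. In the normal model, positive curvature forces the parameter to be close to the fit of some $d+1$ observations. A determinant inequality from harmonic analysis then controls all spurious modes at once.

Section 2 gives the setting and the earlier results. Section 3 treats moment matching, propriety and robustness. Section 4 shows that the restriction $\gamma<1/d$ for the untruncated prior is sharp. Calculations for the normal model are collected in the Appendix.

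## 2 Robust Bayesian estimation with the γ-divergence

Let $X_1,X_2,\dots$ be iid with distribution $g$, which needs a density only where this is stated. Let $f_\theta$ be positive densities indexed by an open set $\Theta\subset\mathbb R^p$. For $\gamma>0$ put

$$
q(x;\theta)=\frac{f_\theta(x)^\gamma}{\gamma\|f_\theta\|_{1+\gamma}^\gamma},\qquad
Q_g(\theta)=\mathrm E_g\,q(X_1;\theta),\qquad
Q_n(\theta)=\frac1n\sum_{i=1}^n q(X_i;\theta).
$$

Minimizing the $\gamma$-divergence is equivalent to maximizing $Q_g$. We write $J_g=-\nabla^2Q_g$ and $J_n=-\nabla^2Q_n$, and use the subscript $\theta_0$ when $g=f_{\theta_0}$. Upper indices denote entries of an inverse matrix, and $A\succ0$ means that $A$ is positive definite. Positive constants $c,C$ may change from line to line.

### 2.1 Framework of robustness

The contamination model is

$$g=(1-\varepsilon)f_{\theta_0}+\varepsilon\delta ,\tag{1}$$

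where $\varepsilon$ need not be small. The tail condition of Nakagawa and Hashimoto (2021) is

$$\nu:=\sup_{\theta\in\Theta}\Big(\int f_\theta^{\gamma_0}\,d\delta\Big)^{1/\gamma_0}\approx0\quad\text{for some }\gamma_0\ge1+\gamma.\tag{2}$$

This is restrictive. In the normal model, let $\mu$ be a Lebesgue point of a density $\delta$ with $\delta(\mu)>0$. At $N_d(\mu,\sigma^2I_d)$ the integral is at least $c\sigma^{d(1-\gamma_0)}$ for small $\sigma$, so $\nu=\infty$.

### 2.2 General Bayesian updating

The $\gamma$-posterior under a prior $\pi$ is

$$\Pi_n(d\theta)\propto e^{nQ_n(\theta)}\pi(\theta)\,d\theta ,$$

and we denote its mean by $\tilde\theta_n$. Since $Q_n\ge0$, every improper prior gives an improper posterior. Hooker and Vidyashankar (2014) noted the same obstruction for bounded disparities. The normal-model priors of Nakagawa and Hashimoto (2021) are flat in the mean, so for them the propriety question has a negative answer.

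There is a second difficulty. In the normal model $Q_n$ tends to infinity when the mean equals an observation and the covariance tends to zero. We therefore assume separation only for $Q_g$.

### 2.3 Assumptions and previous results

**(A1)** The function $q(x;\cdot)$ is of class $C^5$. For each compact $K\subset\Theta$, the envelope $M_K(x)=\max_{0\le k\le5}\sup_{\theta\in K}|\nabla^kq(x;\theta)|$ is $g$-integrable.

**(A2)** There is $\theta_g\in\Theta$ such that $J_g(\theta_g)\succ0$ and $\sup_{|\theta-\theta_g|\ge r}Q_g(\theta)<Q_g(\theta_g)$ for all $r>0$.

Under (A1), the uniform strong law gives $Q_n\to Q_g$ in $C^5$ on compact sets, almost surely. We call the model *bounded* if each $M_K$ is bounded, in which case (A1) holds for every $g$. The normal, Student and logistic location-scale models are bounded. In the normal model, (A2) holds on an open dense subset of the densities in $L^{1+\gamma}$ (Appendix A.2).

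Define the vector $b(\pi,g)$ by

$$\{J_g\,b(\pi,g)\}_\ell=\partial_\ell\log\pi+\frac12\sum_{i,j}J_g^{ij}\,\partial_i\partial_j\partial_\ell Q_g,\tag{3}$$

where all functions are evaluated at $\theta_g$. The result that we improve is the following.

**Theorem 1** (Nakagawa and Hashimoto, 2021, Theorems 3 and 4). *Assume the regularity conditions of that paper, and let $\hat\theta_n$ be a consistent root of $\nabla Q_n$. Then $n(\tilde\theta_n-\hat\theta_n)\to b(\pi,g)$ in probability. Under (1) and (2),*

$$\nabla^kQ_g(\theta_0)=(1-\varepsilon)\nabla^kQ_{\theta_0}(\theta_0)+O(\varepsilon\nu^\gamma),\qquad k=2,3 .$$

The implied constant involves moments of $\delta$. The resulting prior $\pi_M$ solves $b(\pi_M,f_\theta)=0$ for all $\theta$, so under contamination it removes the term of order $n^{-1}$ only approximately. Our proofs do not use Theorem 1.

For $y_0,\dots,y_d\in\mathbb R^d$ let $\Delta(y_0,\dots,y_d)=|\det(y_1-y_0,\dots,y_d-y_0)|$. We use the case of Lebesgue measure and equal exponents in Theorem 1 of Gressman (2011), who credits the Lebesgue case to Christ (1984).

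**Theorem 2** (Christ, 1984; Gressman, 2011). *Let $0<s<1$ and $1-1/r=s/(d+1)$. For every nonnegative $g\in L^r(\mathbb R^d)$,*

$$\int\Delta(y_0,\dots,y_d)^{-s}\prod_{j=0}^dg(y_j)\,dy_0\cdots dy_d\le C\|g\|_r^{d+1}.$$

## 3 Main results

For a symmetric matrix $A$, let $\det_+A=\det A$ if $A\succ0$ and $\det_+A=0$ otherwise. This function is continuous. We define the *observed information prior* and its population version by

$$\hat\pi_n(\theta)=\{\det\nolimits_+J_n(\theta)\}^{1/2},\qquad \pi_g(\theta)=\{\det\nolimits_+J_g(\theta)\}^{1/2}.$$

Theorem 3 gives matching to order $n^{-2}$ in general models, after truncation to compact sets. Theorem 4 removes the truncation in the normal model, and Theorem 5 gives finite-sample robustness. Theorems 6 and 7 determine the accuracy of data-independent priors.

### 3.1 Moment matching priors

By Jacobi's formula, the right side of (3) equals $\partial_\ell\log(\pi/\pi_g)$. Thus $\pi_g$ solves the matching equation exactly. To use $\hat\pi_n$ in its place, we need the Laplace expansion for priors that vary with the sample.

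**Lemma 1.** *Assume (A1) and (A2). Let $\pi_n\ge0$ be possibly data-dependent, and put $\mathcal S_n=\{\pi_n>0\}$. Suppose that almost surely:*

*(a) on some ball centred at $\theta_g$, the $\pi_n$ are eventually bounded in $C^3$ and bounded away from zero, uniformly in $n$;*

*(b) $\limsup_n\sup\{Q_n(\theta):\theta\in\mathcal S_n,\ |\theta-\theta_g|\ge r\}<Q_g(\theta_g)$ for every $r>0$;*

*(c) $\int(1+|\theta|)\pi_n(\theta)\,d\theta\le e^{o(n)}$.*

*Then almost surely, for large $n$, the posterior is proper and $Q_n$ has a unique maximizer $\hat\theta_n$ on $\mathcal S_n$. This maximizer is a consistent root of $\nabla Q_n$, and*

$$\tilde\theta_n-\hat\theta_n=\frac1nJ_n(\hat\theta_n)^{-1}\,\nabla\log\frac{\pi_n}{\hat\pi_n}(\hat\theta_n)+O(n^{-2}).\tag{4}$$

*Proof.* Choose $r>0$ such that, on the ball of radius $3r$ about $\theta_g$, condition (a) holds and eventually $J_n\succeq cI_p$. Strict concavity and (b) give the assertions about $\hat\theta_n$. By (b) and (c),

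$$\int_{|\theta-\hat\theta_n|>2r}(1+|\theta|)\,e^{n\{Q_n(\theta)-Q_n(\hat\theta_n)\}}\pi_n(\theta)\,d\theta=O(e^{-cn}).\tag{5}$$

On the remaining ball write $\theta=\hat\theta_n+ht$ with $h=n^{-1/2}$, and put $\hat J=J_n(\hat\theta_n)$. Then $n\{Q_n(\hat\theta_n)-Q_n(\theta)\}$ equals

$$\Psi(h,t)=\int_0^1(1-u)\,t^\top J_n(\hat\theta_n+uht)\,t\,du .$$

Regard $h$ as a free variable. For $|ht|\le2r$ we have $\Psi\ge c|t|^2$ and $|\partial_h^k\Psi|\le C|t|^{k+2}$ for $k\le3$. Taylor's theorem in $h$ gives

$$\frac{\pi_n(\hat\theta_n+ht)}{\pi_n(\hat\theta_n)}e^{-\Psi(h,t)}=e^{-t^\top\hat Jt/2}\{1+hP_1(t)+h^2P_2(t)\}+O\big(h^3(1+|t|)^9e^{-c|t|^2}\big).$$

Here $P_1$ and $P_2$ are polynomials with bounded coefficients, and

$$P_1(t)=t^\top\nabla\log\pi_n(\hat\theta_n)+\tfrac16\nabla^3Q_n(\hat\theta_n)[t,t,t].$$

The left side of the expansion is invariant under $(h,t)\mapsto(-h,-t)$, so $P_1$ is odd and $P_2$ is even. Integrate against $1$ and $t$ over $|t|\le2r/h$ and use (5). With $Z\sim N(0,\hat J^{-1})$, we obtain

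$$\tilde\theta_n-\hat\theta_n=h\,\frac{h\,\mathrm E\{ZP_1(Z)\}+O(h^3)}{1+O(h^2)}.$$

Gaussian integration by parts gives $\mathrm E\{ZP_1(Z)\}=\hat J^{-1}\mathrm E\nabla P_1(Z)$. Finally, at $\hat\theta_n$,

$$\mathrm E\,\partial_\ell P_1(Z)=\partial_\ell\log\pi_n+\frac12\sum_{i,j}\hat J^{ij}\partial_i\partial_j\partial_\ell Q_n=\partial_\ell\log\frac{\pi_n}{\hat\pi_n}.\qquad\square$$

For a bounded model we can choose a truncation that does not involve $g$. Let

$$\Theta_m=\{\theta:|\theta|\le m,\ \operatorname{dist}(\theta,\Theta^c)\ge1/m\}.$$

For large $n$, let $m_n$ be the largest integer $m\le n$ with $\sup_xM_{\Theta_{2m}}(x)\le n^{1/4}$. Then $m_n\to\infty$.

**Theorem 3.** *Assume (A1) and (A2), and use the prior $\hat\pi_n1_{K_n}$, where either*

*(i) $K_n$ is a fixed compact set containing $\theta_g$ in its interior, or*

*(ii) the model is bounded and $K_n=\Theta_{m_n}$.*

*Then almost surely the prior converges to $\pi_g$ uniformly near $\theta_g$, the posterior is eventually proper, and*

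$$\tilde\theta_n-\hat\theta_n=O(n^{-2}).$$

*Proof.* Since $Q_n\to Q_g$ locally in $C^5$ and $J_g(\theta_g)\succ0$, we have $\hat\pi_n\to\pi_g$ in $C^3$ near $\theta_g$. This gives (a). In case (i), (b) and (c) follow from uniform convergence on the compact set.

In case (ii), $\hat\pi_n\le Cn^{p/8}$ and $|\theta|\le n$ on $K_n$, which gives (c). Cover $K_n$ by $O(n^{2p})$ balls of radius $1/(2n)$ centred in $K_n$. These balls lie in $\Theta_{2m_n}$, so $Q_n$ and $Q_g$ vary by $O(n^{-3/4})$ on each of them. At each centre, Hoeffding's inequality gives

$$\mathrm P(|Q_n-Q_g|>\eta)\le2\exp(-\eta^2\sqrt n/2).$$

By the Borel–Cantelli lemma, $\sup_{K_n}|Q_n-Q_g|\to0$ almost surely, and (b) follows from (A2).

Lemma 1 applies in both cases, and the first term on the right of (4) vanishes. $\square$

For a bounded model, (A2) is the only condition on $\varepsilon$ and $\delta$. The contamination may overlap the centre of the model and may have no moments. The proof does not use the form of $q$, so it also covers the density power posterior. For that posterior, Nakagawa and Hashimoto (2021) found that the default priors depend on $\varepsilon$ even under (2).

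### 3.2 Posterior propriety

Let $f_\theta$ be the density of $N_d(\mu,\Sigma)$, with $\theta=(\mu,\Sigma)$ and $p=d(d+3)/2$. Put

$$\kappa=\frac\gamma{1+\gamma},\qquad s=(d+1)\kappa,\qquad v(\theta)=(\det\Sigma)^{1/2},\qquad\theta_*=(0,I_d).$$

Note that $s<1$ if and only if $\gamma<1/d$. For a constant $c_0=c_0(d,\gamma)$,

$$q(x;\theta)=c_0v(\theta)^{-\kappa}w_\theta(x),\qquad w_\theta(x)=e^{-\gamma|z|^2/2},\qquad z=\Sigma^{-1/2}(x-\mu).$$

An invertible affine map $Tx=Ax+x_0$ acts on $\Theta$ by the affine map $T\theta=(T\mu,A\Sigma A^\top)$. Let $\Lambda_{\mathbf x}(V)=\int_V\hat\pi_n\,d\theta$ for the data $\mathbf x=(x_1,\dots,x_n)$. The chain rule and a change of variables give

$$q(Tx;T\theta)=|\det A|^{-\kappa}q(x;\theta),\qquad\Lambda_{T\mathbf x}(TV)=|\det A|^{-\kappa p/2}\Lambda_{\mathbf x}(V).\tag{6}$$

Fix a centred regular simplex $e_0,\dots,e_d$ with $|e_j|^2=d/(1+\gamma)$. For a tuple of indices $\mathbf i=(i_0,\dots,i_d)$, let $\Delta_{\mathbf i}=\Delta(x_{i_0},\dots,x_{i_d})$. Sums, unions and extrema over $\mathbf i$ are restricted to tuples with $\Delta_{\mathbf i}>0$. For such a tuple, let $T_{\mathbf i}$ be the affine map with $T_{\mathbf i}e_j=x_{i_j}$. Its absolute determinant is a constant multiple of $\Delta_{\mathbf i}$.

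**Lemma 2.** *There are a constant $C$ and a compact set $K_0\subset\Theta$, depending only on $d$ and $\gamma$, with the following properties for all $n$ and all data. If $J_n(\theta)\succ0$, then $\theta\in\bigcup_{\mathbf i}T_{\mathbf i}K_0$ and*

$$Q_n(\theta)^{d+1}\le\frac C{n^{d+1}}\sum_{\mathbf i}\Delta_{\mathbf i}^{-s}\,1\{\Delta_{\mathbf i}\le Cv(\theta)\}.\tag{7}$$

*Moreover,*

$$\Lambda_{\mathbf x}(T_{\mathbf i}K_0)\le C\Delta_{\mathbf i}^{-\kappa p/2},\qquad\sup_{T_{\mathbf i}K_0}Q_n\le C\Delta_{\mathbf i}^{-\kappa},\qquad\sup_{T_{\mathbf i}K_0}|\theta|\le C(1+\max_i|x_i|^2).\tag{8}$$

*Proof.* Suppose that $J_n(\theta)\succ0$. Put $z_i=\Sigma^{-1/2}(x_i-\mu)$ and $W=\sum_iw_\theta(x_i)$. Let $Z$ be drawn from $z_1,\dots,z_n$ with probabilities $w_\theta(x_i)/W$. By (6) and formula (A.1) of the Appendix,

$$\mathrm E\Big(\gamma a^\top Z+\frac\gamma2Z^\top SZ-\frac\kappa2\operatorname{tr}S\Big)^2+\frac\kappa2\operatorname{tr}S^2<\gamma\,\mathrm E|a+SZ|^2\tag{9}$$

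for every nonzero pair $(a,S)$ with $a\in\mathbb R^d$ and $S$ symmetric.

First take $S=uu^\top$ with $|u|=1$, and $a=-S\,\mathrm EZ$. This gives $\operatorname{Var}(u^\top Z)>1/(2+2\gamma)$. Next take $(a,S)=(0,I_d)$ and put $Y=\gamma|Z|^2$. Then $\mathrm E(Y-\kappa d)^2<4\,\mathrm EY$, so $\mathrm EY^2\le(4+2\kappa d)(\mathrm EY^2)^{1/2}$. Hence

$$\operatorname{Cov}Z\succeq cI_d,\qquad\mathrm E|Z|^4\le C.\tag{10}$$

Let $Z_0,\dots,Z_d$ be independent copies of $Z$. The variable $\Delta=\Delta(Z_0,\dots,Z_d)$ is the absolute determinant of the matrix with rows $(1,Z_j^\top)$. Expanding its square, and using Hadamard's inequality for the fourth power, we get

$$\mathrm E\Delta^2=(d+1)!\det\operatorname{Cov}Z\ge c,\qquad\mathrm E\Delta^4\le\{\mathrm E(1+|Z|^2)^2\}^{d+1}\le C.$$

By the Paley–Zygmund and Markov inequalities, there are $c_1,R>0$, depending only on $d$ and $\gamma$, such that

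$$\mathrm P\big(\Delta\ge c_1,\ \max_j|Z_j|\le R\big)\ge c_1 .$$

Call $\mathbf i$ *good* if $(z_{i_0},\dots,z_{i_d})$ satisfies these two inequalities. Since $w_\theta\le1$, each tuple has probability at most $W^{-(d+1)}$. There are therefore at least $c_1W^{d+1}$ good tuples. Each of them satisfies $0<\Delta_{\mathbf i}\le(2R)^dv(\theta)$, and hence $v(\theta)^{-s}\le C\Delta_{\mathbf i}^{-s}$. As $Q_n(\theta)^{d+1}=c_0^{d+1}v(\theta)^{-s}(W/n)^{d+1}$, this proves (7).

In particular, a good tuple $\mathbf i$ exists. The affine map $U$ with $Ue_j=z_{i_j}$ belongs to a compact set of invertible affine maps determined by $c_1$ and $R$. Thus $T_{\mathbf i}^{-1}\theta=U^{-1}\theta_*$ lies in a fixed compact set $K_0$.

On $K_0$, both $Q_n$ and $\hat\pi_n$ are bounded by a constant, whatever the data. Applying this to $T_{\mathbf i}^{-1}\mathbf x$ and using (6) gives the first two bounds in (8). The third holds because the coefficients of $T_{\mathbf i}$ are linear in the data. $\square$

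**Theorem 4.** *Consider the normal model with the untruncated prior $\hat\pi_n$.*

*(i) For every $\gamma>0$ and every data set, $\hat\pi_n$ is continuous and has compact support in $\Theta$. Unless it vanishes identically, the prior and the posterior are proper and have moments of all orders.*

*(ii) Let $\gamma<1/d$. Let $g\in L^{1+\gamma}$ be a density satisfying (A2) and $\mathrm E_g\log(1+|X_1|)<\infty$. Then almost surely $\hat\pi_n\not\equiv0$ for large $n$, the maximizer $\hat\theta_n$ of $Q_n$ on $\{J_n\succ0\}$ converges to $\theta_g$, and*

$$\tilde\theta_n-\hat\theta_n=O(n^{-2}).$$

*Proof.* Part (i) follows from the finite covering in Lemma 2 and the continuity of $\hat\pi_n$ and $Q_n$.

For (ii) we check the conditions of Lemma 1. Condition (a) was verified in the proof of Theorem 3. Let $\Delta=\Delta(X_1,\dots,X_{d+1})$. Since $s<1$ and $1-1/(1+\gamma)=s/(d+1)$, Theorem 2 gives $\mathrm E\Delta^{-s}<\infty$. By (7) and the strong law for U-statistics, for each $\eta>0$ we have almost surely

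$$\limsup_n\ \sup\{Q_n(\theta)^{d+1}:J_n(\theta)\succ0,\ v(\theta)\le\eta\}\le C\,\mathrm E\big[\Delta^{-s}1\{\Delta\le C\eta\}\big].$$

Fix $\eta$ so small that the right side is less than $Q_g(\theta_g)^{d+1}$.

To treat $v(\theta)\ge\eta$, write $w_\theta=\int_0^11\{w_\theta>u\}\,du$. The sets $\{w_\theta>u\}$ are ellipsoids, which form a Vapnik–Chervonenkis class. With $\mathrm P_n$ the empirical distribution,

$$\sup_{v(\theta)\ge\eta}|Q_n(\theta)-Q_g(\theta)|\le c_0\eta^{-\kappa}\sup_{B\text{ ellipsoid}}|\mathrm P_n(B)-\mathrm P_g(B)|\to0$$

almost surely. Together with (A2), the last two displays prove (b).

The strong law for U-statistics also gives $\sum_{\mathbf i}\Delta_{\mathbf i}^{-s}=O(n^{d+1})$, so $\max_{\mathbf i}\Delta_{\mathbf i}^{-\kappa}=O(n)$. By (8),

$$\int(1+|\theta|)\hat\pi_n(\theta)\,d\theta=O\Big(n^{d+1+p/2}\big(1+\max_{i\le n}|X_i|^2\big)\Big).$$

The logarithmic moment and the Borel–Cantelli lemma give $\max_{i\le n}\log(1+|X_i|)=o(n)$ almost surely. This proves (c), and (4) completes the proof. $\square$

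The condition $g\in L^{1+\gamma}$ is the one needed for the $\gamma$-divergence to be finite. It allows unbounded densities and Cauchy tails. For a given sample, the prior is nonzero whenever $Q_n$ has a nondegenerate local maximum.

**Example 1.** For $d=1$ one may use the coordinates $(\mu,\sigma)$, as Nakagawa and Hashimoto (2021) do. Then (6) remains valid. In the direction $(a,u)$, inequality (9) becomes

$$\mathrm E(\gamma ZY-\kappa u)^2+\kappa u^2<\gamma\,\mathrm E(Y^2+2uZY),\qquad Y=a+uZ.$$

The choices $(-\mathrm EZ,1)$ and $(0,1)$ give $3\gamma\operatorname{Var}Z>\kappa$ and $\mathrm E(\gamma Z^2-\kappa)^2<3\gamma\,\mathrm EZ^2$. These imply (10), so Lemma 2 and Theorem 4 also hold in these coordinates.

### 3.3 Robustness of objective priors

We first show that widely scattered outliers disappear from both the prior and the posterior, whatever their proportion.

**Theorem 5.** *Consider the normal model with any $\gamma>0$. Fix $n>n_0$ and points $x_1,\dots,x_{n_0}$ for which $\hat\pi_{n_0}\not\equiv0$. Let the other points vary so that $|x_i|\to\infty$ for $i>n_0$ and*

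$$\min\{\Delta_{\mathbf i}:\Delta_{\mathbf i}>0,\ \mathbf i\text{ contains an index larger than }n_0\}\to\infty.\tag{11}$$

*Then the normalized prior $\hat\pi_n$ and its posterior converge in total variation to those computed from $x_1,\dots,x_{n_0}$ alone.*

*Proof.* Let $K$ be the union of the sets $T_{\mathbf i}K_0$ over tuples from $\{1,\dots,n_0\}$. It is compact and contains the support of $\hat\pi_{n_0}$. On $K$ we have $nQ_n\to n_0Q_{n_0}$ in $C^2$, so $n^{p/2}\hat\pi_n\to n_0^{p/2}\hat\pi_{n_0}$ uniformly there. By Lemma 2,

$$\int_{K^c}\hat\pi_n\,d\theta\le\int_{K^c}e^{nQ_n}\hat\pi_n\,d\theta\le C\sum_{\mathbf i}\Delta_{\mathbf i}^{-\kappa p/2}\exp(Cn\Delta_{\mathbf i}^{-\kappa})\to0,$$

where the sum runs over the tuples in (11). Both unnormalized densities therefore converge in $L^1$ to the required nonzero limits. $\square$

When $d=1$, condition (11) only asks that distinct outliers move apart.

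We now return to the approximation in Theorem 1. The next result replaces (2) by a condition at a single parameter value, and its constant does not depend on $\delta$. For a bounded density $f_\theta$ put $w_\theta=(f_\theta/\sup_xf_\theta)^\gamma$, which agrees with the earlier notation in the normal model.

**Theorem 6.** *Fix $\theta$ with $f_\theta$ bounded. Suppose that $\log f_\theta(x)$ and $\|f_\theta\|_{1+\gamma}$ are $C^3$ in the parameter, and that for some $A,\alpha\ge0$,*

$$|\nabla^j\log f_\theta(x)|\le A\log^{\alpha j}\{e/w_\theta(x)\}\quad\text{for all $x$ and }j=1,2,3 .$$

*Let $g$ have the form (1) with $\int w_\theta\,d\delta\le\rho\le1$. Then*

$$|\nabla^kQ_g(\theta)-(1-\varepsilon)\nabla^kQ_{\theta_0}(\theta)|\le C\varepsilon\rho\log^{\alpha k}(e/\rho),\qquad k=1,2,3,$$

*where $C$ does not depend on $\theta_0$, $\varepsilon$, $\delta$ or $\rho$.*

*Proof.* The left side is $\varepsilon|\nabla^kQ_\delta(\theta)|$. Differentiating $q=e^{\log q}$ gives $|\nabla^kq|\le Cw_\theta\log^{\alpha k}(e/w_\theta)$. It remains to integrate the inequality

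$$w\log^{\alpha k}(e/w)\le C(w+\rho)\log^{\alpha k}(e/\rho),\qquad0<w\le1 .$$

This is clear for $w\ge\rho$. For $w<\rho$ it follows from $\log(e/w)\le\log(e/\rho)\log(e\rho/w)$ and the boundedness of $u\log^{\alpha k}(e/u)$ on $(0,1]$. $\square$

One can take $\alpha=0$ for the Student location-scale model and $\alpha=1$ for the normal model. Jensen's inequality gives $\int w_\theta\,d\delta\le C\nu^\gamma$, so a small overlap is a weaker requirement than (2).

In the normal model this bound is sharp, and no other choice of data-independent prior improves it. By Appendix A.2, the equation $b(\pi_M,f_\theta)=0$ is solved by

$$\pi_M(\mu,\Sigma)=(\det\Sigma)^{-\{d+1+(d+2)/(1+\gamma)\}/2}.\tag{12}$$

By a *fixed prior* we mean a nonrandom integrable density with compact support in $\Theta$ that is positive and $C^3$ near $\theta_g$. An example is $\pi_M$ restricted to a compact neighbourhood of $\theta_g$. Lemma 1 gives $n(\tilde\theta_n-\hat\theta_n)\to b(\pi,g)$ almost surely for every fixed prior.

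Let $H=J_{\theta_*}(\theta_*)\succ0$. Differentiating $\nabla Q_\theta(\theta)=0$ shows that the map $\theta_0\mapsto\nabla Q_{\theta_0}(\theta_*)$ has derivative $H$ at $\theta_*$. Choose $r_0$ so that it is a bi-Lipschitz map from $\{|\theta_0-\theta_*|<r_0\}$ onto a neighbourhood of $0$. Fix $\varepsilon\in(0,1)$. Let $\mathcal G_\rho$ consist of the densities (1) that satisfy

$$|\theta_0-\theta_*|<r_0,\qquad\int w_{\theta_*}\,d\delta\le\rho,\qquad\text{(A2) with }\theta_g=\theta_* .$$

**Theorem 7.** *Consider the normal model with any $\gamma>0$.*

*(i) For all small $\rho$, with the infimum taken over fixed priors,*

$$c\rho\log^3(1/\rho)\le\inf_\pi\sup_{g\in\mathcal G_\rho}|b(\pi,g)|\le\sup_{g\in\mathcal G_\rho}|b(\pi_M,g)|\le C\rho\log^3(1/\rho).$$

*(ii) For every density $g$ satisfying (A2) and every fixed prior $\pi$, the sequence $n^{3/2}\{\tilde\theta_n-\hat\theta_n-b(\pi,g)/n\}$ has a centred normal limit with nonzero covariance matrix. In particular, $\tilde\theta_n-\hat\theta_n$ is not $o_p(n^{-3/2})$.*

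*Proof.* (i) Put $L=\log(1/\rho)$ and $\lambda=\varepsilon/(1-\varepsilon)$. All derivatives are evaluated at $\theta_*$, and all bounds are uniform over $\mathcal G_\rho$. Theorem 6 gives $\nabla^kQ_\delta=O(\rho L^k)$. The equation $\nabla Q_g=0$ reads

$$\nabla Q_{\theta_0}=-\lambda\nabla Q_\delta,\tag{13}$$

so $\theta_0-\theta_*=O(\rho L)$. Consequently

$$\frac{J_g}{1-\varepsilon}=H+O(\rho L^2),\qquad\frac{\nabla^3Q_g}{1-\varepsilon}=\nabla^3Q_{\theta_*}+\lambda\nabla^3Q_\delta+O(\rho L).$$

Substituting in (3) and using $b(\pi_M,f_{\theta_*})=0$, we find

$$\{J_gb(\pi,g)\}_\ell=\partial_\ell\log\frac\pi{\pi_M}+\frac\lambda2\sum_{i,j}H^{ij}\partial_i\partial_j\partial_\ell Q_\delta+O(\rho L^2),\tag{14}$$

where the remainder does not depend on $\pi$. This proves the upper bound.

For the lower bound, let $\delta_0$ be any density with $\|\delta_0\|_{1+\gamma}\le\rho^2$. Let $\varphi$ be the uniform density on the shell $\{L\le\gamma|x|^2\le L+1\}$, and put

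$$\delta_1=(1-\sqrt\rho/2)\,\delta_0+(\sqrt\rho/2)\,\varphi .$$

On the shell, $e^{-1/2}\sqrt\rho\le w_{\theta_*}\le\sqrt\rho$. Together with (A.4), this shows that $\int w_{\theta_*}d\delta_j\le\rho$ for $j=0,1$ and small $\rho$. The shell has volume at least $cL^{-1/2}$, so $\|\delta_1\|_{1+\gamma}\to0$.

For each $\delta_j$, solve (13) for $\theta_0$ and let $g_j$ be the resulting mixture. Then $g_j\to(1-\varepsilon)f_{\theta_*}$ in $L^{1+\gamma}$. By (A.4), $Q_{g_j}\to(1-\varepsilon)Q_{\theta_*}$ uniformly on $\Theta$ and in $C^2$ near $\theta_*$. Hence $g_j$ satisfies (A2) for small $\rho$, and its maximizer is the only critical point in a fixed ball about $\theta_*$. By (13) that point is $\theta_*$, so $g_j\in\mathcal G_\rho$.

Consider (14) in the direction $D=(0,I_d)$. The sum is $O(\rho^2)$ for $\delta_0$ by (A.4), and it is at least $c\rho L^3$ for $\delta_1$ by (A.2). The term containing $\pi$ is the same in both cases. Since $J_{g_j}$ is bounded, $\max_j|b(\pi,g_j)|\ge c\rho L^3$.

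(ii) By (4), up to $O(n^{-1})$ the vector $n(\tilde\theta_n-\hat\theta_n)$ is a continuously differentiable function of $\hat\theta_n$, $\nabla^2Q_n(\hat\theta_n)$ and $\nabla^3Q_n(\hat\theta_n)$. Evaluating the right sides at $\theta_g$, we have for $k=2,3$

$$\hat\theta_n-\theta_g=J_g^{-1}\nabla Q_n+o_p(n^{-1/2}),$$

$$\nabla^kQ_n(\hat\theta_n)=\nabla^kQ_n+\nabla^{k+1}Q_g\,(\hat\theta_n-\theta_g)+o_p(n^{-1/2}).$$

The delta method gives a bounded function $\psi$ such that

$$n(\tilde\theta_n-\hat\theta_n)-b(\pi,g)=\frac1n\sum_i\{\psi(X_i)-\mathrm E_g\psi\}+o_p(n^{-1/2}).$$

Let $D=(0,\Sigma_g)$, where $\theta_g=(\mu_g,\Sigma_g)$. Then $D^\top J_g\psi$ equals $\frac12\sum J_g^{ij}\partial_i\partial_j\partial_Dq$ plus a linear combination of first and second derivatives of $q$. By (A.2), it is $q$ times a polynomial of degree exactly six. It is therefore a nonconstant real-analytic function, whose level sets have Lebesgue measure zero. Its variance under $g$ is positive, and the central limit theorem finishes the proof. $\square$

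Part (ii) applies even to a prior chosen with full knowledge of $g$. Such a prior can remove the term of order $n^{-1}$, but it cannot reach the accuracy of Theorems 3 and 4.

## 4 Selection of the tuning parameter

The parameter $\gamma$ is usually chosen to balance efficiency and robustness. For the untruncated prior there is a further constraint, which begins exactly at $\gamma=1/d$.

**Theorem 8.** *Let $\gamma\ge1/d$ and $(d-1)\gamma<2$; for $d=1$ this means any $\gamma\ge1$. Let the data be $N_d(0,I_d)$, and use the normal model with the prior $\hat\pi_n$. There is $c>0$ such that, for every compact $K\subset\Theta$,*

$$\liminf_{n\to\infty}\mathrm P\{\Pi_n(K)\le e^{-n}\}\ge c .$$

*Thus the posterior is inconsistent even without contamination.*

*Proof.* The assumption means that $1\le s<2$. We show that an isolated simplex creates a mode, and then that a very flat simplex occurs with positive probability.

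Give the pairs $(a,S)$ the inner product $\gamma a^\top a'+\frac\kappa2\operatorname{tr}SS'$, and put $\xi_j=(e_j,(1+\gamma)e_je_j^\top-I_d)$. The average of $e_j$ is $0$, and the average of $e_je_j^\top$ is $I_d/(1+\gamma)$. The average of the braces in (A.1) over $z=e_0,\dots,e_d$ is therefore

$$\frac1{d+1}\sum_j\langle(a,S),\xi_j\rangle^2-\|(a,S)\|^2 .\tag{15}$$

The numbers $u_{ij}=(1+\gamma)e_i^\top e_j$ equal $d$ for $i=j$ and $-1$ otherwise. In both cases

$$\langle\xi_i,\xi_j\rangle=\kappa u_{ij}+\tfrac\kappa2(u_{ij}^2-d)=\tfrac s2u_{ij}.$$

The largest eigenvalue of $(u_{ij})$ is $d+1$, so (15) is at most $-(1-s/2)\|(a,S)\|^2$. The values $q(e_j;\theta_*)$ are all equal. Hence, on some compact neighbourhood $V$ of $\theta_*$,

$$\sum_jq(e_j;\theta)\ge c,\qquad-\nabla^2\sum_jq(e_j;\theta)\succeq cI_p.\tag{16}$$

Let $\tau=tn^{-(d+1)}$, where $t>0$ will be chosen small. For each increasing tuple $\mathbf i$, let $E_{\mathbf i}$ be the event that

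- its $d+1$ points lie in the ball of radius $2$,
- any $d$ of them span a $(d-1)$-dimensional volume of at least a small constant $c_2$ (no condition if $d=1$), and
- $0<\Delta_{\mathbf i}\le\tau$.

We have $\mathrm P(E_{\mathbf i})\ge c\tau$. To see this, place $d$ points near the coordinate unit vectors, and place the last near their barycentre and within $c\tau$ of their affine hull. If $\mathbf i'\ne\mathbf i$, choose an index in $\mathbf i'$ that is not in $\mathbf i$, and condition on all other observations. The event $E_{\mathbf i'}$ confines the chosen observation to a slab of width $C\tau$. Thus $\mathrm P(E_{\mathbf i}\cap E_{\mathbf i'})\le C\tau\,\mathrm P(E_{\mathbf i})$.

Let $E_{\mathbf i}'\subset E_{\mathbf i}$ be the event that also $|T_{\mathbf i}^{-1}X_k|>\log n$ for all $k\notin\mathbf i$. The excluded ellipsoid has volume at most $C\tau\log^dn=o(1/n)$, so $\mathrm P(E_{\mathbf i}')=(1-o(1))\mathrm P(E_{\mathbf i})$. For small $t$ and large $n$, Bonferroni's inequality over all increasing tuples gives

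$$\mathrm P\Big(\bigcup_{\mathbf i}E_{\mathbf i}'\Big)\ge\binom n{d+1}c\tau\,\{1-o(1)-Ct\}\ge c't .$$

On $E'_{\mathbf i}$, transform the data by $T_{\mathbf i}^{-1}$. The points outside $\mathbf i$ contribute $O(ne^{-c\log^2n})$ to $nJ_n$ on $V$. By (16), the transformed data satisfy $nJ_n\succeq cI_p$ and $nQ_n\ge c$ on $V$. Also $\Delta_{\mathbf i}^{-\kappa}/n\ge t^{-\kappa}n^{s-1}\ge t^{-\kappa}$. Transforming back by (6), we obtain

$$\int_{T_{\mathbf i}V}e^{nQ_n}\hat\pi_n\,d\theta\ge c\,t^{-\kappa p/2}\exp(cnt^{-\kappa}),$$

with $c$ independent of $t$. Fix $t$ so small that $ct^{-\kappa}\ge Q_{\theta_*}(\theta_*)+3$. With probability tending to one,

$$\int_Ke^{nQ_n}\hat\pi_n\,d\theta\le C_K\exp[n\{Q_{\theta_*}(\theta_*)+1\}].$$

Dividing the two bounds proves the theorem. $\square$

For $d=1$, the range $\gamma<1$ contains the values $0.2$ to $0.7$ in the simulation tables of Nakagawa and Hashimoto (2021). If $\gamma\ge1/d$ is wanted, the truncated prior of Theorem 3(ii) still gives the order $n^{-2}$.

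## 5 Concluding remarks

We have shown that moment matching for the $\gamma$-posterior does not require the contamination to lie in the tails. The observed information prior gives an error of order $n^{-2}$ and, in the multivariate normal model, a proper posterior. In that model fixed priors cannot attain this order, and their worst-case sensitivity to the overlap is $\rho\log^3(1/\rho)$.

The matching is between $\tilde\theta_n$ and $\hat\theta_n$, which both estimate $\theta_g$. It does not remove the latent bias $\theta_g-\theta_0$. Because $\hat\pi_n$ depends on the data, we also do not claim the information-maximizing property of a reference prior for it. The behaviour of the untruncated prior when $(d-1)\gamma\ge2$ remains open, as does the extension of Lemma 2 to regression and other elliptical models.

## Appendix

### A.1 Derivatives in the normal model

Along the line $\theta_t=(ta,I_d+tS)$,

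$$\log q(z;\theta_t)=\log c_0-\frac\kappa2\log\det(I_d+tS)-\frac\gamma2(z-ta)^\top(I_d+tS)^{-1}(z-ta).$$

The quadratic form in the last term equals $|z|^2-t(2a^\top z+z^\top Sz)+t^2|a+Sz|^2+O(t^3)$. Hence

$$\frac{d^2}{dt^2}q(z;\theta_t)\Big|_{t=0}=q(z;\theta_*)\Big\{\Big(\gamma a^\top z+\frac\gamma2z^\top Sz-\frac\kappa2\operatorname{tr}S\Big)^2+\frac\kappa2\operatorname{tr}S^2-\gamma|a+Sz|^2\Big\}.\tag{A.1}$$

At any $\theta$, all derivatives of $\log q$ are polynomials of degree at most two in $z$. So each entry of $\nabla^kq$ is $q$ times a polynomial of degree at most $2k$, and the model is bounded. In the direction $D=(0,\Sigma)$ we have $\partial_D\log q=(\gamma|z|^2-\kappa d)/2$. For any $B\succ0$ and all large $|z|$, it follows that

$$\sum_{i,j}B_{ij}\partial_i\partial_j\partial_Dq=q\big\{(\nabla\log q)^\top B(\nabla\log q)\,\partial_D\log q+O(|z|^4)\big\}\ge c\,q\,|z|^6 .\tag{A.2}$$

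### A.2 The population criterion

Put $\beta=1/(1+\gamma)$. A Gaussian integral gives

$$Q_{\theta_*}(\mu,\Sigma)=c_0(\det\Sigma)^{\beta/2}\det(\Sigma+\gamma I_d)^{-1/2}\exp\Big\{-\frac\gamma2\mu^\top(\Sigma+\gamma I_d)^{-1}\mu\Big\}.\tag{A.3}$$

This function has its unique maximum at $\theta_*$ and tends to zero as $\theta$ leaves the compact subsets of $\Theta$. Up to terms of order four,

$$\frac{Q_{\theta_*}(a,I_d+S)}{Q_{\theta_*}(\theta_*)}=1-\frac\kappa2|a|^2-\frac{\beta\kappa}4\operatorname{tr}S^2+\frac{\beta\kappa}2a^\top Sa+\frac{\beta\kappa(1+\beta)}6\operatorname{tr}S^3 .$$

In particular, $g=f_{\theta_*}$ satisfies (A2). For this $g$, the quadratic form of $J_g/Q_g(\theta_*)$ at $(0,(1+t)I_d)$ is

$$\kappa(1-\beta t)|a|^2+\frac{\beta\kappa}2\{1-2(1+\beta)t\}\operatorname{tr}S^2+O(t^2).$$

The two blocks have dimensions $d$ and $d(d+1)/2$. The derivative of $\log\pi_g$ in $t$ at $0$ is therefore $-\frac d2\{d+1+(d+2)\beta\}$. By orthogonal invariance, the differential of $\log\pi_g$ at $\theta_*$ is a multiple of $(a,S)\mapsto\operatorname{tr}S$. It thus equals the differential of $\log\pi_M$ in (12). This proves $b(\pi_M,f_{\theta_*})=0$, and (6) extends the identity to all $\theta$.

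For any signed $g\in L^{1+\gamma}$ and compact $K$, Hölder's inequality gives

$$\sup_\Theta|Q_g|\le\gamma^{-1}\|g\|_{1+\gamma},\qquad\sup_K|\nabla^kQ_g|\le C_K\|g\|_{1+\gamma}\quad(k\le3).\tag{A.4}$$

So (A2) is an open condition in $L^{1+\gamma}$. To see that it is dense among densities, approximate by a finite normal mixture $g$. By (A.3) and (6), $Q_g$ attains its maximum at some $\theta'$. Then $(1-t)g+tf_{\theta'}$ satisfies (A2) for every $t\in(0,1)$.
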